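# Graded contour integral methods for strongly continuous semigroups and the minimal number of resolvent samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contour integral methods approximate a bounded strongly continuous semigroup on an interval $[0,T]$ from one set of independent resolvent solves. For initial vectors in $D(A^m)$, the scheme of Horning and Gerlach, with $n$ equally spaced nodes on a fixed line $\operatorname{Re}z=\delta$, has an error bound of order $(\log n/n)^{m-1}$. We keep the line, grade the nodes, and obtain explicit bounds of order $n^{-m}$ in every Banach space. No choice of weights achieves this on equally spaced nodes. We then ask how many nodes in the strip $0<\operatorname{Re}z\le\delta$ are needed for worst-case accuracy $\varepsilon$ on normalized data. For contraction semigroups on Hilbert spaces and times bounded away from zero, the answer is asymptotic to $\pi^{-1}\big(T+\tfrac m\delta e^{-\delta T/m}\big)\varepsilon^{-1/m}$. In Banach spaces and on all of $[0,T]$, this formula is correct up to a factor that tends to one as $m\to\infty$. For a family of infinitely smooth classes, including Gevrey classes of order greater than one, we find the exact asymptotics in Banach spaces, both for a fixed contour and for unrestricted right half-plane nodes with inexact solves. Throughout, polynomial terms in $A$ are treated as exact and are not counted.

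## 1 Introduction

We study the cost of approximating the orbit

$$K(t)x=\exp(At)x,\qquad 0\le t\le T,\tag{1}$$

where $A$ generates a strongly continuous semigroup on a complex Banach space $\mathcal X$ and $\|K(t)\|\le M$ for $t\ge0$. Write $R(z)=(z-A)^{-1}$. Discretizing a regularized contour integral for (1) produces an approximation

$$\hat K(t)x=\Pi_t(A)x+\sum_{k=1}^n c_k(t)R(z_k)x,\qquad \operatorname{Re}z_k>0,\tag{2}$$

where $\Pi_t$ is a polynomial. We call (2) a *scheme with $n$ nodes*. The nodes do not depend on $t$, and the nodes, weights and polynomial do not depend on $A$ or $x$. The $n$ shifted linear systems can be solved in parallel and reused for all times, so $n$ is our measure of cost.

For analytic semigroups, contours that enter the left half-plane give exponential or nearly exponential convergence [2, 3, 4]. A general semigroup does not permit this deformation. Colbrook [2] treated that case with a regularized integral on a vertical line. Horning and Gerlach [1] used the regularizer $(2\delta-z)^{-m}$ and the nodes $\delta+ihk$, $|k|\le N$. For even $m\ge2$ and $x\in D(A^m)$, their main theorem [1, Thm. 3] bounds the error by a multiple of $(e^{\pi\delta/h}-1)^{-1}+(hN)^{1-m}$. On a fixed contour, the best $h$ gives the order $(\log n/n)^{m-1}$.

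The closest other result is due to Göckler and Grimm [5]. They use equally spaced poles on a vertical line to approximate the function $\varphi_m$ of a dissipative matrix, with a bound of order $(\log n/n)^m$. More is known at a single time when the poles are not confined to a line. Subdiagonal Padé approximants converge on $D(A^m)$ at the rate $n^{1/2-m}$ in Banach spaces and $n^{-m}$ under a bounded $H^\infty$-calculus [6]. The rate for bounded semigroups on Hilbert spaces is $n^{-m}\log n$ [7]. Optimal $H^\infty$ rates for delay systems go back to Glover, Lam and Partington [8]. Jawecki and Singh [9] identify the threshold of one pole per wavelength for unitary approximation of the exponential. To our knowledge, the best performance on a prescribed contour has not been determined.

The contour matters because the weights grow like $e^{\delta T}$, and with them the effect of errors in the solves. Our approach leaves the contour in place and lets the *density of the nodes* vary along it. The contributions are as follows.

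- We construct graded schemes on any line $\operatorname{Re}z=\delta>0$ with explicit error bounds of order $n^{-m}$ on $D(A^m)$. They hold for every $m\ge1$, in every Banach space, uniformly on $[0,T]$ (Theorem 2 and Corollary 1). Equally spaced nodes on a fixed line cannot do better than $(\log n/n)^m$ (Theorem 1).
- We give a formula for the minimal number of nodes in terms of $T$, $\delta$ and the smoothness class (Theorem 3). It is asymptotically exact in Banach spaces for the infinitely smooth classes of Section 2.1. For $D(A^m)$, it is asymptotically exact for Hilbert space contractions on $[t_0,T]$ with $t_0>0$, and exact up to an explicit factor in general.
- For the infinitely smooth classes, we determine the asymptotic trade-off between the number of solves and their tolerance, with nodes anywhere in the right half-plane (Theorem 4).

Several tools are classical. The analysis of the trapezoidal rule by Poisson summation, and the competition between aliasing and roundoff, are familiar from Laplace inversion [4, 10]. Brenner and Thomée [11] estimated semigroup approximations with partitions of unity and Carlson's inequality. Our cutoffs are the usual convolutions of boxes [12, §1.3], and Blaschke products are a standard source of lower bounds in rational approximation.

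Section 2 introduces the smoothness classes and a windowed representation of the semigroup. Section 3 presents the schemes and the main theorems, and Section 4 treats inexact solves. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Two appendices contain elementary estimates for the windows and for Poisson integrals.

## 2 Windowed contour integral representations of semigroups

We use the formula $R(z)y=\int_0^\infty e^{-zs}K(s)y\,ds$ for $\operatorname{Re}z>0$, which implies $\|R(z)\|\le M/\operatorname{Re}z$ [13, Ch. II].

### 2.1 Smooth initial vectors

We consider two kinds of smoothness class, each described by a function $\psi$ of the frequency.

**(F) Finite smoothness.** For an integer $m\ge1$, the class consists of all $x\in D(A^m)$ with $\|x\|\le1$ and $\|A^mx\|\le1$. We put $\psi(\omega)=m\log^+|\omega|$. In this case $\deg\Pi_t\le m$ in (2).

**(I) Infinite smoothness.** For positive numbers $a_j$ with $a_0=1$, the class consists of all $x\in\bigcap_jD(A^j)$ with $\|A^jx\|\le a_j$ for every $j\ge0$. We put $\psi(\omega)=\sup_{j\ge0}\log(|\omega|^j/a_j)$. We assume that $\psi$ is finite and that, for some $C$ and $0<\theta<1$,

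$$\psi(u\omega)\le Cu^\theta(1+\psi(\omega)),\qquad u,\omega\ge1.\tag{3}$$

The Gevrey class $a_j=(j!)^\alpha$ with $\alpha>1$ is an example, since Stirling's formula gives $\psi(\omega)\sim\alpha|\omega|^{1/\alpha}$. Condition (3) also holds in case (F).

In both cases $\psi$ is even, is a nondecreasing convex function of $\log|\omega|$, and vanishes for $|\omega|\le\omega_*:=e^{-\psi(1)}$. For a small accuracy $\varepsilon>0$, define $L$, the bandwidth $\Omega_\varepsilon>0$ and the effective order $\mu$ by

$$L=\log(1/\varepsilon),\qquad \psi(\Omega_\varepsilon)=L,\qquad \mu=\frac{L}{\log(\Omega_\varepsilon/\omega_*)}.$$

Then $\mu=m$ in case (F), while $\mu\to\infty$ as $\varepsilon\to0$ in case (I). Convexity gives

$$\psi(\omega)\le L+\mu\log\frac{\omega}{\Omega_\varepsilon}\quad(\omega_*\le\omega\le\Omega_\varepsilon),\qquad \psi(\omega)\ge L+\mu\log\frac{\omega}{\Omega_\varepsilon}\quad(\omega\ge\Omega_\varepsilon).\tag{4}$$

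By (3), $L=O(\Omega_\varepsilon^\theta)$. Hence, as $\varepsilon\to0$,

$$L\log\Omega_\varepsilon=o(\Omega_\varepsilon),\qquad L^2=o(\mu\Omega_\varepsilon).\tag{5}$$

A scheme is *$\varepsilon$-accurate on scalars* if its error at time $T$ is at most $\varepsilon$ whenever $\mathcal X=\mathbb C$, $A=i\xi$ with $\xi\in\mathbb R$, and $x$ is in the class. These generators give unitary groups, so any scheme that is accurate for all Hilbert space contractions passes this test.

### 2.2 A windowed Bromwich integral

Fix $0<\gamma\le1$, put $\rho=1+\gamma$, and let $p\ge1$ be an integer. With $b_h$ the uniform probability density on $[-h/2,h/2]$, define

$$\phi=\mathbf 1_{[-1-\gamma^2/2,\;1+\gamma^2/2]}*b_{\gamma^2/2}*(b_{\gamma^2/(2p)})^{*p}.$$

This even $C^p$ function equals one on $[-1,1]$, is nonincreasing in $|\omega|$, and vanishes for $|\omega|\ge1+\gamma^2$.

Given $\Omega>0$ and an integer $J\ge0$, let $\omega_j=\rho^{-j}\Omega$ for $0\le j\le J$, and let $\omega_{J+1}=\omega_J$. The windows

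$$\chi_0=1-\phi(\cdot/\omega_0),\qquad \chi_j=\phi(\cdot/\omega_{j-1})-\phi(\cdot/\omega_j)\quad(1\le j\le J),\qquad \chi_{J+1}=\phi(\cdot/\omega_J)$$

are nonnegative and sum to one. Each window gets its own order of regularization. Choose integers $1\le m_j\le p$ for $0\le j\le J$, put $m_{J+1}=0$, and set

$$f_j(\omega)=\chi_j(\omega)z^{-m_j},\qquad z=\delta+i\omega,\quad\delta>0.$$

If $f,f'\in L^2(\mathbb R)$, the inverse Fourier transform $\check f(v)=\frac1{2\pi}\int f(\omega)e^{i\omega v}d\omega$ is integrable (Appendix A). We may therefore define

$$I_t[f]y=\int_0^\infty e^{\delta(t-s)}\check f(t-s)K(s)y\,ds.$$

For compactly supported $f$, Fubini's theorem identifies this with the contour integral $\frac1{2\pi}\int f(\omega)e^{zt}R(z)y\,d\omega$. We also need the scalars

$$d_{jl}(t)=\frac1{2\pi}\int\chi_j(\omega)\frac{e^{zt}}{z^{l+1}}\,d\omega\quad(1\le j\le J+1),\qquad d_{0l}(t)=\frac{t^l}{l!}-\sum_{j=1}^{J+1}d_{jl}(t).$$

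**Lemma 1.** *If $x\in D(A^{m_j})$ for all $j$, then for $t\ge0$,*

$$K(t)x=\sum_{j=0}^{J}\sum_{l<m_j}d_{jl}(t)A^lx+\sum_{j=0}^{J+1}I_t[f_j]A^{m_j}x.\tag{6}$$

*Proof.* Let $m=m_0$. The function $z^{-m}$ is the Fourier transform of $\mathbf 1_{v>0}\,e^{-\delta v}v^{m-1}/(m-1)!$. Taylor's formula therefore reads

$$K(t)x=\sum_{l<m}\frac{t^l}{l!}A^lx+\sum_{j=0}^{J+1}I_t[\chi_jz^{-m}]A^mx.$$

For $j\ge1$, insert the identity

$$R(z)x=\sum_{l<k}z^{-l-1}A^lx+z^{-k}R(z)A^kx\tag{7}$$

into the contour integral $I_t[\chi_j]x$, once with $k=m$ and once with $k=m_j$. Comparing the results gives

$$I_t[\chi_jz^{-m}]A^mx=I_t[f_j]A^{m_j}x+\sum_{l<m_j}d_{jl}(t)A^lx-\sum_{l<m}d_{jl}(t)A^lx.$$

Summing over $j\ge1$ proves (6). ∎

## 3 Graded quadrature approximations of semigroups

Each compactly supported window in (6) can be given its own trapezoidal rule. This raises the question:

> **How densely should each part of the contour be sampled?**

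### 3.1 Analysis of equally spaced nodes

A uniform density is too expensive, whichever regularizer or weights are used.

**Theorem 1.** *Fix $T,\delta>0$ and a class (F) or (I). If a scheme with nodes $\delta+ihk$, $|k|\le N$, is $\varepsilon$-accurate on scalars, then, uniformly in $h>0$,*

$$n=2N+1\ge(1-o(1))\frac{\Omega_\varepsilon\log(1/\varepsilon)}{\pi\delta}\qquad\text{as }\varepsilon\to0.$$

*Proof.* See Section 6. ∎

In case (F) we have $\Omega_\varepsilon=\varepsilon^{-1/m}$, so the worst-case error is at least of order $(\log n/n)^m$. This applies to the scheme of [1], which has the form (2).

### 3.2 Criteria for the node density

The following heuristic motivates the construction and is not used in the proofs. Suppose that near the height $\omega$ the nodes have spacing $2\pi/P$. The trapezoidal rule then periodizes the damped orbit $e^{-\delta t}K(t)x$ with period $P$.

**Factor 1: The time horizon.** One period must cover $[0,T]$, so $P\ge T$.

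**Factor 2: Aliasing.** The component of $x$ at frequency $\omega$ has size at most $e^{-\psi(\omega)}$, and its first alias is damped by $e^{-\delta P}$. Accuracy $\varepsilon$ calls for $\delta P\ge L-\psi(\omega)$.

**Factor 3: Truncation.** Components with $|\omega|>\Omega_\varepsilon$ are already smaller than $\varepsilon$ and need no nodes.

These factors suggest the node count

$$\mathcal N(\varepsilon,\delta)=\frac1\pi\int_0^{\Omega_\varepsilon}H(\omega)\,d\omega,\qquad H(\omega)=\max\Big\{T,\ \frac{L-\psi(\omega)}{\delta}\Big\}.\tag{8}$$

We record two facts about (8). First, (4) shows that for small $\varepsilon$ and an absolute constant $c>0$,

$$\mathcal N(\varepsilon,\delta)\ge c\,\Omega_\varepsilon\max\{T,\mu/\delta\}.\tag{9}$$

Second, in case (F) with $\delta$ fixed,

$$\mathcal N(\varepsilon,\delta)\sim\frac{\Lambda_m}{\pi}\varepsilon^{-1/m},\qquad \Lambda_m=\int_0^1\max\Big\{T,\frac m\delta\log\frac1u\Big\}du=T+\frac m\delta e^{-\delta T/m}.\tag{10}$$

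### 3.3 Graded approximation schemes

For $1\le j\le J+1$, choose $\tau_j\ge T$ and define

$$\ell_j=\frac{17p}{\gamma^2\omega_j},\qquad P_j=\tau_j+\ell_j,\qquad q_j=e^{-\delta P_j},\qquad z_{jk}=\delta+\frac{2\pi ik}{P_j}.$$

The same formula defines $\ell_0$. We drop the integral with $j=0$ in (6) and discretize the others:

$$\hat K(t)x=\sum_{j=0}^{J}\sum_{l<m_j}d_{jl}(t)A^lx+\sum_{j=1}^{J+1}\frac{1-q_j^2}{P_j}\sum_{k\in\mathbb Z}f_j\Big(\frac{2\pi k}{P_j}\Big)e^{z_{jk}t}R(z_{jk})A^{m_j}x.\tag{11}$$

The sums are finite, and (7) puts the scheme in the form (2). The factor $1-q_j^2$ gives the aliasing error a symbol of constant modulus, which we need for the exact constant in Hilbert spaces.

**Theorem 2.** *Let $\|K(t)\|\le M$ for $t\ge0$, and let $x\in D(A^{m_j})$ for all $j$. For $0\le t\le T$, the scheme (11) satisfies $\|K(t)x-\hat K(t)x\|\le E_{\rm D}+E_{\rm T}$, with the discretization bound*

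$$E_{\rm D}=\frac{10M}\gamma\sum_{j=1}^{J+1}\big(e^{-\delta\tau_j}+e^{\delta T-p}\big)\frac{\|A^{m_j}x\|}{\omega_j^{m_j}}$$

*and the truncation bound*

$$E_{\rm T}=\frac{4M}\gamma\big(e^{\delta\min\{\ell_0,T\}}+e^{\delta T-p}\big)\frac{\|A^{m_0}x\|}{\Omega^{m_0}}.$$

*The number of nodes, counted once for each window that uses them, satisfies*

$$n\le\frac{1+2\gamma}\pi\Big[\sum_{j=1}^J(\omega_{j-1}-\omega_j)\tau_j+\omega_J\tau_{J+1}\Big]+\frac{19(J+1)p}{\gamma^2}.\tag{12}$$

*Proof.* See Section 5. ∎

For $x\in D(A^m)$ the parameters can be chosen in closed form.

**Corollary 1.** *Let $m\ge1$ and $\Omega\ge1$. Take $J=\lceil\log\Omega/\log\rho\rceil$, $m_0=\dots=m_J=m$, and*

$$\tau_j=\max\Big\{T,\frac{(m+1)j\log\rho}\delta\Big\},\qquad p=m+\lceil\delta T+(m+1)(J+1)\log\rho\rceil.$$

*Then every $x\in D(A^m)$ satisfies*

$$\sup_{0\le t\le T}\|K(t)x-\hat K(t)x\|\le\frac{M\big(24+4e^{\delta\min\{\ell_0,T\}}\big)}{\gamma^2\,\Omega^m}\max\{\|x\|,\|A^mx\|\},$$

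*and*

$$n\le\frac{(1+\gamma)(1+2\gamma)}\pi\Lambda_{m+1}\Omega+\frac{19(J+1)p}{\gamma^2}.$$

*Proof.* See Section 5. ∎

As $\Omega\to\infty$, the last term is $O(\log^2\Omega)$ and $\ell_0\to0$. The error is therefore $O(n^{-m})$, and its asymptotic constant contains no factor $e^{\delta T}$. Compared with [1, Thm. 3], this gains one order, removes the logarithm, and includes $m=1$.

### 3.4 The minimal number of nodes

Fix a smoothness class. Let $n^*(\varepsilon,\delta)$ be the least $n$ for which some scheme with nodes in $0<\operatorname{Re}z\le\delta$ has error at most $\varepsilon$ for all $t\in[0,T]$, all Banach space semigroups bounded by $M$, and all $x$ in the class. Define $n^*_{\rm H}(\varepsilon,\delta)$ in the same way for contraction semigroups on Hilbert spaces and $t\in[t_0,T]$, where $0<t_0\le T$ is fixed.

**Theorem 3.** *Fix $T,\delta>0$ and $M\ge1$, and let $\varepsilon\to0$.*

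*(a) In cases (F) and (I), every scheme with nodes in $0<\operatorname{Re}z\le\delta$ that is $\varepsilon$-accurate on scalars has $n\ge(1-o(1))\mathcal N(\varepsilon,\delta)$.*

*(b) In case (I), $n^*(\varepsilon,\delta)\sim\mathcal N(\varepsilon,\delta)$.*

*(c) In case (F),*

$$n^*_{\rm H}(\varepsilon,\delta)\sim\frac1\pi\Big(T+\frac m\delta e^{-\delta T/m}\Big)\varepsilon^{-1/m}.$$

*(d) In case (F),*

$$1-o(1)\le\frac{n^*(\varepsilon,\delta)}{\mathcal N(\varepsilon,\delta)}\le\Big(1+\frac1m\Big)^4(30Mm^2)^{1/m}+o(1).$$

*All the upper bounds are attained by (11), with every node on the line $\operatorname{Re}z=\delta$.*

*Proof.* See Sections 5 and 6. ∎

For the Gevrey class of order $\alpha>1$, part (b) becomes

$$n^*(\varepsilon,\delta)\sim\frac{\log^{\alpha+1}(1/\varepsilon)}{\pi\delta(\alpha+1)\alpha^\alpha}.$$

By Theorem 1, equally spaced nodes asymptotically need at least $\alpha+1$ times as many solves.

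The factor in (d) is independent of $T$ and $\delta$ and tends to one as $m\to\infty$. We have not determined the exact constant in (d), or whether (c) remains true for $t_0=0$.

## 4 Solver tolerances and inexact samples

Suppose that each $R(z_k)x$ in (2) is replaced by some $\tilde u_k\in D(A)$ with

$$\|(z_k-A)\tilde u_k-x\|\le\eta,\tag{13}$$

while the polynomial term remains exact. This is the residual model of [1, §4]. The propagation of such errors in parabolic problems is studied in [3, 14].

When (11) is written in the form (2), the weight of $R(z_{jk})x$ is $(1-q_j^2)P_j^{-1}\chi_j(2\pi k/P_j)e^{z_{jk}t}$. Its modulus is at most $e^{\delta T}/T$, and each sample has error at most $M\eta/\delta$. The additional error is thus at most

$$Mn\eta\,\frac{e^{\delta T}}{\delta T}.\tag{14}$$

For $\delta=1/T$, Corollary 1 gives the rate $n^{-m}$ with residuals amplified by at most $eMn$.

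Increasing $\delta$ lowers (8) but eventually raises (14). For infinitely smooth data, balancing these two effects is optimal among all schemes.

**Theorem 4.** *Fix a class (I), $T>0$, $M\ge1$ and $\beta>0$, and let $\eta=\varepsilon^{1+\beta}$. Let $n^*_\beta(\varepsilon)$ be the least number of nodes, placed anywhere in $\operatorname{Re}z>0$, for which some scheme has error at most $\varepsilon$ on $[0,T]$ for all Banach space semigroups bounded by $M$, all $x$ in the class, and all samples satisfying (13). Then, as $\varepsilon\to0$,*

$$n^*_\beta(\varepsilon)\sim\mathcal N\Big(\varepsilon,\frac{\beta\log(1/\varepsilon)}T\Big).$$

*Proof.* See Sections 5 and 6. ∎

For the Gevrey class of order $\alpha>1$, this reads

$$n^*_\beta(\varepsilon)\sim\frac T\pi\Big(\frac{\log(1/\varepsilon)}\alpha\Big)^\alpha\Big[1+\frac{(1-\beta)_+^{\alpha+1}}{(\alpha+1)\beta}\Big].$$

More accurate solves reduce the leading-order cost until they carry twice as many digits as the output. Beyond that point they bring no further reduction.

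## 5 Derivation of the upper bounds

Write $g_j=\check f_j$. Appendix A shows that, for $0\le j\le J+1$,

$$\|g_j\|_1\le\frac{10}{3\gamma}\omega_j^{-m_j},\qquad\int_{|v|\ge\ell_j}|g_j(v)|\,dv\le\frac{10}{3\gamma}e^{-p}\omega_j^{-m_j}.\tag{15}$$

Subtracting (11) from (6) gives $K(t)x-\hat K(t)x=\sum_{j=0}^{J+1}\mathcal E_j(t)A^{m_j}x$. Here $\mathcal E_0(t)=I_t[f_0]$, and for $j\ge1$ the operator $\mathcal E_j(t)$ is the quadrature error of window $j$. Integrals of operators are taken in the strong sense.

### 5.1 Discretization error

*Proof of the discretization bound in Theorem 2.* Fix $j\ge1$ and omit the index. The periodization $\sum_lg(v+lP)$ is locally integrable and has Fourier coefficients $P^{-1}f(2\pi k/P)$, only finitely many of which are nonzero. Hence

$$\frac1P\sum_kf\Big(\frac{2\pi k}P\Big)e^{z_kt}R(z_k)=\int_0^\infty e^{\delta(t-s)}\sum_{l\in\mathbb Z}g(t-s+lP)K(s)\,ds.$$

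Put $w_0=q^2$ and $w_l=-(1-q^2)$ for $l\ne0$. Substituting $v=t-s+lP$, we obtain

$$\mathcal E(t)=\sum_{l\in\mathbb Z}w_l\int_{v<t+lP}e^{\delta(v-lP)}g(v)K(t+lP-v)\,dv.\tag{16}$$

Split the integrals into a *near part*, $|v|<\ell$, and a *far part*, $|v|\ge\ell$.

Since $P\ge T+\ell$, only $l\ge0$ contributes to the near part. Its norm is at most

$$Me^{\delta\ell}\|g\|_1\Big(q^2+(1-q^2)\frac q{1-q}\Big)\le3Mqe^{\delta\ell}\|g\|_1=3Me^{-\delta\tau}\|g\|_1.$$

For fixed $v$, the numbers $e^{\delta(v-lP)}$ with $v<t+lP$ form a geometric sequence with ratio $q$ and largest term at most $e^{\delta T}$. Their sum with weights $|w_l|$ is at most $e^{\delta T}(q^2+1+q)$. The far part therefore has norm at most

$$3Me^{\delta T}\int_{|v|\ge\ell}|g(v)|\,dv.$$

Applying (15) and summing over $j\ge1$ gives $E_{\rm D}$. ∎

### 5.2 Truncation error and node count

*Proof of the remaining claims in Theorem 2.* We have

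$$\mathcal E_0(t)=\int_{v<t}e^{\delta v}g_0(v)K(t-v)\,dv.$$

The factor $e^{\delta v}$ is at most $e^{\delta\min\{\ell_0,T\}}$ on the near part $|v|<\ell_0$, and at most $e^{\delta T}$ on the far part. Now (15) gives $E_{\rm T}$.

For $1\le j\le J$, the window $\chi_j$ is supported on two intervals, each of length

$$(\gamma+\gamma^2+\gamma^3)\omega_j\le(1+2\gamma)(\omega_{j-1}-\omega_j).$$

It uses at most $(1+2\gamma)(\omega_{j-1}-\omega_j)P_j/\pi+2$ nodes. The last window uses at most $(1+\gamma^2)\omega_JP_{J+1}/\pi+1$. Insert $P_j=\tau_j+\ell_j$. The terms without $\tau_j$ are at most $51p/(\pi\gamma)+2$ and $34p/(\pi\gamma^2)+1$, respectively. Both are at most $19p/\gamma^2$, which proves (12). ∎

### 5.3 Parameter selection

*Proof of Corollary 1.* Normalize so that $\max\{\|x\|,\|A^mx\|\}\le1$. For $1\le j\le J+1$, both $e^{-\delta\tau_j}$ and $e^{\delta T-p}$ are at most $\rho^{-(m+1)j}$. Also $\omega_j^{-m_j}\le\rho^{mj}\Omega^{-m}$, where the case $j=J+1$ uses $\rho^J\ge\Omega$. Hence

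$$E_{\rm D}\le\frac{20M}{\gamma\,\Omega^m}\sum_{j\ge1}\rho^{-j}=\frac{20M}{\gamma^2\Omega^m}.$$

Adding $E_{\rm T}$ gives the error bound.

If $0<\omega\le\omega_{j-1}$, then $\rho^j\le\rho\Omega/\omega$. The bracket in (12) is therefore at most

$$\int_0^\Omega\max\Big\{T,\frac{m+1}\delta\log\frac{\rho\Omega}\omega\Big\}d\omega\le\rho\,\Omega\,\Lambda_{m+1}.\qquad∎$$

*Proof of the upper bound in Theorem 3(d).* Take $\gamma=1/m$ and $\Omega=(30Mm^2/\varepsilon)^{1/m}$ in Corollary 1. Since $\ell_0\to0$, the error is at most $\varepsilon$ for small $\varepsilon$. The integral in (10) shows that $\Lambda_{m+1}\le(1+1/m)\Lambda_m$, and the claim follows. ∎

In the next two proofs $\gamma$ is fixed, implied constants may depend on it, and we take

$$\Omega=\rho\,\Omega_\varepsilon,\qquad J=\Big\lfloor\frac{\log\Omega}{2\log\rho}\Big\rfloor,\qquad\tau_{J+1}=T+\frac{2L}\delta,\qquad \delta T+2L\le p=O(L).\tag{17}$$

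Thus $\sqrt\Omega\le\omega_J\le\rho\sqrt\Omega$. By (5) and (9), the terms $\omega_J\tau_{J+1}$ and $(J+1)p$ in (12) are $o(\mathcal N)$.

*Proof of the upper bounds in Theorems 3(b) and 4.* We allow $\delta$ to depend on $\varepsilon$, subject to $\delta=O(L)$.

For $j\le J$, let $m_j$ attain the supremum that defines $\psi(\omega_j)$. It is attained because $\omega^k/a_k\le2^{-k}e^{\psi(2\omega)}$. For small $\varepsilon$ we have $\psi(\omega_j)>0$, so $m_j\ge1$. Also $m_j\log2\le\psi(2\omega_j)=O(L)$ by (3), so we can choose $p\ge\max_jm_j$ in (17). Every $x$ in the class satisfies $\|A^{m_j}x\|\omega_j^{-m_j}\le e^{-\psi(\omega_j)}$ for $j\le J$.

Choose

$$\tau_j=H(\omega_j)+\frac{j\sqrt\mu}\delta,\qquad1\le j\le J.$$

Since $\mu\to\infty$ and $J=O(L)$,

$$E_{\rm D}\le\frac{10M}\gamma\Big(\varepsilon\sum_{j\ge1}e^{-j\sqrt\mu}+(J+2)\varepsilon^2\Big)=o(\varepsilon).$$

By (4), $e^{-\psi(\Omega)}\le\varepsilon\rho^{-\mu}$. By (5), $\delta\ell_0=O(L^2/\Omega)=o(\mu)$. Hence $E_{\rm T}=o(\varepsilon)$ as well.

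Because $H$ is nonincreasing,

$$\sum_{j=1}^J(\omega_{j-1}-\omega_j)\tau_j\le\int_0^\Omega H(\omega/\rho)\,d\omega+O\Big(\frac{\Omega\sqrt\mu}\delta\Big)=\rho\pi\mathcal N+o(\mathcal N).$$

The scheme thus has error $o(\varepsilon)$ with $n\le\big((1+\gamma)(1+2\gamma)+o(1)\big)\mathcal N(\varepsilon,\delta)$. As $\gamma$ is arbitrary, this proves the upper bound in Theorem 3(b).

For Theorem 4, take $\delta=\beta'L/T$ with $0<\beta'<\beta$. Then $n=O(\Omega_\varepsilon)=e^{o(L)}$, because $\mu\to\infty$. The additional error (14) is at most $\varepsilon^{1+\beta-\beta'}e^{o(L)}=o(\varepsilon)$. Finally,

$$\mathcal N(\varepsilon,\beta'L/T)\le(\beta/\beta')\,\mathcal N(\varepsilon,\beta L/T),$$

and we let $\beta'\uparrow\beta$ and $\gamma\downarrow0$. ∎

*Proof of the upper bound in Theorem 3(c).* A strongly continuous contraction semigroup on a Hilbert space is the compression of a strongly continuous unitary group [15, Ch. I]. The spectral theorem then gives

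$$\Big\|\int_0^\infty k(s)K(s)\,ds\Big\|\le\sup_{\xi\in\mathbb R}\Big|\int_0^\infty k(s)e^{i\xi s}ds\Big|,\qquad k\in L^1(0,\infty).\tag{18}$$

Use (17), with $m_j=m$ and $\tau_j=\max\{T,\,mj\log\rho/\delta\}$ for $j\le J$. As in Corollary 1, the sum in (12) is at most $\rho\Omega\Lambda_m$. So $n\le\big((1+2\gamma)\rho^2+o(1)\big)\mathcal N$.

The last window and all the far parts contribute $O(J\varepsilon^2)=o(\varepsilon)$ to the error. It remains to bound the sum of the near parts of $\mathcal E_0,\dots,\mathcal E_J$, all of which act on $A^mx$.

For small $\varepsilon$ we have $\ell_j\le\ell_J=O(L/\sqrt\Omega)<t_0\le t$. The restriction $v<t+lP_j$ in (16) is then automatic in the near part for every $l\ge0$. Replacing $K(s)$ by $e^{i\xi s}$, we find that the sum of the near parts has the symbol

$$e^{i\xi t}\sum_{j=0}^J\zeta_j(\xi)\int_{|v|<\ell_j}e^{\delta v}g_j(v)e^{-i\xi v}dv,$$

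where $\zeta_0=1$ and, for $j\ge1$,

$$\zeta_j(\xi)=1-\frac{1-q_j^2}{1-q_je^{i\xi P_j}}=q_j\,\frac{q_j-e^{i\xi P_j}}{1-q_je^{i\xi P_j}}.$$

The last fraction has modulus one. Hence $|\zeta_j|\le\rho^{-mj}$, that is, $|\zeta_j|\,\omega_j^{-m}\le\Omega^{-m}$.

By (15), the $j$th integral differs from $f_j(\xi)$ by at most $\frac{10}{3\gamma}\omega_j^{-m}(e^{\delta\ell_J}-1+e^{-p})$. Moreover $|f_j|\le\chi_j\omega_j^{-m}$ and $\sum_j\chi_j\le1$. The symbol is therefore bounded by

$$\Omega^{-m}\big(1+O(J\ell_J+Je^{-p})\big)=(\rho^{-m}+o(1))\,\varepsilon.$$

By (18), the total error is at most $\varepsilon$ for small $\varepsilon$. Letting $\gamma\downarrow0$ completes the proof. ∎

## 6 Derivation of the lower bounds

In this section $\Omega=\Omega_\varepsilon$, and the scheme is $\varepsilon$-accurate on scalars. We take $\varepsilon$ small, so that $L\ge1$ and $\mu\ge1$. No constant depends on the scheme.

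Write $z_k=\delta_k+iy_k$ and

$$r(\lambda)=\Pi_T(\lambda)+\sum_{k=1}^n\frac{c_k(T)}{z_k-\lambda},\qquad B(\lambda)=\prod_{k=1}^n\frac{\lambda-z_k}{\lambda+\bar z_k},\qquad G=-\log|B|.$$

The test problem $A=i\xi$, $x=e^{-\psi(\xi)}$ gives

$$|1-r(i\xi)e^{-iT\xi}|\le e^{\psi(\xi)-L},\qquad\xi\in\mathbb R.\tag{19}$$

In particular $|r(i\xi)|\le2e^{\psi(\xi)}$.

Let $\mathcal P_\sigma(\xi)=\sigma/(\pi(\sigma^2+\xi^2))$ be the Poisson kernel. Direct integration shows that

$$G(\sigma+i\xi)=\pi\sum_k\int_{|\sigma-\delta_k|}^{\sigma+\delta_k}\mathcal P_u(\xi-y_k)\,du.\tag{20}$$

We measure the density of the nodes by

$$\nu(\xi)=\partial_\sigma G(\sigma+i\xi)\big|_{\sigma=0}=2\pi\sum_k\mathcal P_{\delta_k}(\xi-y_k),\qquad\int\nu=2\pi n.$$

The aim is to prove $\nu\ge H$ in an averaged, asymptotic sense.

Fix $0<\kappa<1/4$. A *test function* has the form $\varphi(\xi)=\varphi_0(\xi/\Omega)$, where $0\le\varphi_0\le1$, the support of $\varphi_0$ lies in $[-1+\kappa,1-\kappa]$, and $\|\varphi_0\|_{C^2}$ is bounded independently of $\varepsilon$. Constants may depend on $\kappa$ and on this bound.

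Appendix B supplies two facts. If $F$ is analytic and of at most polynomial growth on the closed right half-plane, then

$$\log|F(\sigma+i\xi)|\le\big(\mathcal P_\sigma*\log|F(i\,\cdot)|\big)(\xi).\tag{21}$$

For a test function and any $\sigma>0$,

$$\|\mathcal P_\sigma*\varphi-\varphi\|_\infty\le\frac{C\sigma}\Omega,\qquad\int|\mathcal P_\sigma*\varphi-\varphi|\,(1+\psi)\le C\sigma L.\tag{22}$$

Since $B$ cancels the poles of $r$ and has modulus one on the imaginary axis, (19) and (21) give, at $\lambda=\sigma+i\xi$,

$$|B(1-re^{-T\lambda})|\le\varepsilon\,e^{\mathcal P_\sigma*\psi(\xi)},\qquad|Br|\le2e^{\mathcal P_\sigma*\psi(\xi)}.\tag{23}$$

### 6.1 The time horizon

**Lemma 2.** *Every test function satisfies $\int\varphi\nu\ge T\int\varphi-CL$.*

*Proof.* For $|\xi|\le(1-\kappa)\Omega$, (4) bounds the right side of (19) by $(1-\kappa)^\mu\le1-\kappa$. On this interval $|r(i\xi)|\ge\kappa$, and $r(i\xi)$ has a smooth argument $T\xi+\vartheta(\xi)$ with $|\vartheta|<\pi/2$.

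Let $U=\log|Br|$ and $V(\xi)=\max\{\log|r(i\xi)|,\log\kappa\}$. Then $|V|\le C(1+\psi)$, and $U(i\xi)=V(\xi)$ on the support of $\varphi$. By (21) and (22),

$$\int\varphi(\xi)\frac{U(\sigma+i\xi)-U(i\xi)}\sigma\,d\xi\le\int\frac{\mathcal P_\sigma*\varphi-\varphi}\sigma\,V\le CL.$$

The function $U$ is smooth near the relevant segment of the imaginary axis, so we may let $\sigma\downarrow0$. The Cauchy–Riemann equations give $\partial_\sigma U=T+\vartheta'-\nu$ there. Finally, $|\int\varphi\vartheta'|=|\int\varphi'\vartheta|\le C$. ∎

### 6.2 Aliasing

**Lemma 3.** *Let $\sigma=O(L)$ be positive, and let $\Delta>0$ satisfy $\Delta\ge\min\{\sigma,\delta_k\}$ for every $k$. Both may depend on $\varepsilon$. Suppose that for each fixed $\kappa$, uniformly for $|\xi|\le(1-\kappa)\Omega$,*

$$G(\sigma+i\xi)\ge L-\mathcal P_\sigma*\psi(\xi)-o(\mu).\tag{24}$$

*Then $n\ge(1-o(1))\mathcal N(\varepsilon,\Delta)$.*

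*Proof.* The $k$th interval in (20) has length $2\min\{\sigma,\delta_k\}\le2\Delta$, and $|u-\delta_k|\le\sigma$ on it. The Poisson kernels form a convolution semigroup of probability densities. So (22) gives $\mathcal P_u*\varphi\le\mathcal P_{\delta_k}*\varphi+C\sigma/\Omega$ for such $u$. It follows that

$$\int\varphi(\xi)G(\sigma+i\xi)\,d\xi\le\Delta\Big(\int\varphi\nu+\frac{Cn\sigma}\Omega\Big).$$

By (24), (22) and (5), the left side is at least $\int\varphi(L-\psi)-o(\mu\Omega)$. Write $H$ and $\mathcal N$ for the quantities in (8) with $\delta=\Delta$. Using (9), we obtain

$$\int\varphi\nu\ge\int\varphi\,\frac{L-\psi}\Delta-o(\mathcal N)-o(n).\tag{25}$$

Choose $\xi_0\in[0,\Omega]$ so that $(L-\psi)/\Delta\ge T$ for $|\xi|<\xi_0$ and $(L-\psi)/\Delta\le T$ for $|\xi|>\xi_0$. There are test functions $\varphi_1,\varphi_2$, with $C^2$ bounds depending only on $\kappa$, such that:

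- $\varphi_1+\varphi_2\le1$, with equality for $|\xi|\le(1-2\kappa)\Omega$;
- $\varphi_1=0$ for $|\xi|\le\xi_0$;
- $\varphi_2=0$ for $|\xi|\ge\xi_0+\kappa\Omega$.

The function $T\varphi_1+\varphi_2(L-\psi)/\Delta$ equals $(\varphi_1+\varphi_2)H$ outside a set of measure $2\kappa\Omega$. On that set it is smaller by at most $T$. Since $H$ is nonincreasing in $|\xi|$, the integral of this function is at least

$$(1-2\kappa)2\pi\mathcal N-2\kappa\Omega T\ge(1-3\kappa)2\pi\mathcal N.$$

Apply Lemma 2 to $\varphi_1$ and (25) to $\varphi_2$. Adding gives

$$2\pi n\ge(1-3\kappa)2\pi\mathcal N-o(\mathcal N)-o(n),$$

and $\kappa$ is arbitrary. ∎

### 6.3 Counting the nodes

*Proof of Theorem 3(a).* Take $\sigma=2L/T$ and write $B=B(1-re^{-T\lambda})+e^{-T\lambda}Br$. By (23), $|B(\sigma+i\xi)|\le(\varepsilon+2\varepsilon^2)e^{\mathcal P_\sigma*\psi(\xi)}$. Thus

$$G(\sigma+i\xi)\ge L-\mathcal P_\sigma*\psi(\xi)-2\varepsilon.\tag{26}$$

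Lemma 3 applies with $\Delta=\delta$. This also proves the lower bounds in (b), (c) and (d). ∎

*Proof of Theorem 1.* Again take $\sigma=2L/T$. By (3), $\mathcal P_\sigma*\psi(0)=O(\sigma^\theta)=o(L)$. So (26) gives $G(\sigma)\ge(1-o(1))L$. On the other hand,

$$G(\sigma)=\sum_{|k|\le N}G_1(hk),\qquad G_1(y)=\frac12\log\frac{(\sigma+\delta)^2+y^2}{(\sigma-\delta)^2+y^2}.$$

For $\sigma>\delta$, the function $G_1$ decreases in $|y|$ and has integral $2\pi\delta$. Also $G_1(0)=o(1)$. Hence $G(\sigma)\le2\pi\delta/h+o(1)$, and

$$\frac1h\ge(1-o(1))\frac L{2\pi\delta}.$$

If $hN\ge(1-3\kappa)\Omega$, it follows that $n\ge(1-3\kappa-o(1))\Omega L/(\pi\delta)$.

Otherwise $\nu\le Cn/\Omega^2$ on $[(1-2\kappa)\Omega,(1-\kappa)\Omega]$. Lemma 2, with a fixed nonzero $\varphi_0$ supported in $[1-2\kappa,1-\kappa]$, then gives $n\ge c\Omega^2$. This is stronger than the claimed bound, because $L=o(\Omega)$. Since $\kappa$ is arbitrary, the theorem follows. ∎

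*Proof of the lower bound in Theorem 4.* Exact samples satisfy (13), so the scheme is $\varepsilon$-accurate on scalars. We may assume $n\le\mathcal N(\varepsilon,\beta L/T)$, so that $n=O(\Omega)=e^{o(L)}$.

First we bound the weights. Take the left translation semigroup on $C_0[0,\infty)$, the vector $x=0$, and the residuals $s\mapsto\eta\,\upsilon_ke^{(iy_k-u)s}$. Here $u>0$, and $|\upsilon_k|=1$ is chosen so that $\upsilon_kc_k(T)=|c_k(T)|$. The output at time $T$, evaluated at $s=0$, is $\eta\sum_k|c_k(T)|/(\delta_k+u)$. Letting $u\downarrow0$ gives

$$\sum_k\frac{|c_k(T)|}{\delta_k}\le\frac\varepsilon\eta=e^{\beta L}.\tag{27}$$

Fix $\beta'>\beta$ and put $\Delta=\beta'L/T$. Choose $\sigma\in[\Delta-1,\Delta]$ at distance at least $1/(2n+2)$ from every $\delta_k$. On the line $\operatorname{Re}\lambda=\sigma$ we have $\delta_k/|z_k-\lambda|\le1+(2n+2)\sigma$. By (27), $|r-\Pi_T|\le e^{\beta L+o(L)}$ on this line.

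On the imaginary axis, (19) and (27) give $|\Pi_T(i\xi)|\le3e^{\beta L+(\psi(\xi)-L)_+}$. For $|\xi|\le(1-\kappa)\Omega$, (3) and (5) give

$$\mathcal P_\sigma*(\psi-L)_+(\xi)\le C\sigma\int_\Omega^\infty\frac{\psi(y)}{y^2}dy\le\frac{C\sigma L}\Omega=o(L).$$

By (21), $|\Pi_T(\sigma+i\xi)|\le e^{\beta L+o(L)}$ for these $\xi$.

Consequently $|re^{-T\lambda}|\le1/2$ at $\lambda=\sigma+i\xi$ for these $\xi$ and small $\varepsilon$. The first inequality in (23) then gives (24), with the error term $\log2=o(\mu)$. Lemma 3 yields

$$n\ge(1-o(1))\mathcal N(\varepsilon,\beta'L/T)\ge(1-o(1))\frac\beta{\beta'}\,\mathcal N(\varepsilon,\beta L/T).$$

Letting $\beta'\downarrow\beta$ finishes the proof. ∎

## Appendix A: Estimates for the windows

We prove (15). Let $f,f'\in L^2$ and $g=\check f$. The Cauchy–Schwarz inequality with weight $c+v^2/c$, optimized over $c>0$, gives the Carlson–Beurling inequality

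$$\|g\|_1^2\le2\pi\|g\|_2\|vg\|_2=\|f\|_2\|f'\|_2.$$

Differentiating the indicator in the definition of $\phi$ gives $|\phi'|\le2/\gamma^2$. Differentiating $k\le p$ of the narrow boxes gives $|\phi^{(k)}|\le(4p/\gamma^2)^k$. The inner and outer transition regions of a window have disjoint interiors, because $1+\gamma^2\le\rho$. Writing $a=\omega_j$, $m=m_j$ and $f=f_j$, we therefore have

$$|\chi_j'|\le\frac2{\gamma^2a},\qquad|\chi_j^{(k)}|\le\Big(\frac{4p}{\gamma^2a}\Big)^k\quad(k\le p).$$

For $j\le J$, the function $f$ vanishes on $[-a,a]$. Outside this interval, the $k$th derivative of $z^{-m}$ is bounded by $(2p/a)^k|\omega|^{-m}$ for $k\le p$. Leibniz's rule gives

$$|f|\le|\omega|^{-m},\qquad|f'|\le\frac{m+2}{\gamma^2a}|\omega|^{-m},\qquad|f^{(p)}|\le\Big(\frac{6p}{\gamma^2a}\Big)^p|\omega|^{-m}.$$

Since $\int_{|\omega|\ge a}|\omega|^{-2m}d\omega=2a^{1-2m}/(2m-1)$, we obtain

$$\|f\|_2\|f'\|_2\le\frac6{\gamma^2}a^{-2m},\qquad\|f^{(p)}\|_2\le\sqrt{2a}\,a^{-m}\Big(\frac{6p}{\gamma^2a}\Big)^p.$$

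Both inequalities also hold for $j=J+1$. In that case $m=0$, $\|f\|_2^2\le3a$, $\|f'\|_2^2\le4/(\gamma^2a)$, and $f^{(p)}$ is supported on a set of measure at most $2a$.

The first bound in (15) follows because $\sqrt6<10/3$. For the second, Cauchy–Schwarz and Plancherel give

$$\int_{|v|\ge\ell_j}|g|\le\frac{\|f^{(p)}\|_2}{\sqrt{2\pi}}\Big(\frac{2\ell_j^{1-2p}}{2p-1}\Big)^{1/2}\le\frac{a^{-m}}\gamma\Big(\frac{34p}{\pi(2p-1)}\Big)^{1/2}\Big(\frac6{17}\Big)^p.$$

It remains to note that $\sqrt{34/\pi}<10/3$ and $6/17<e^{-1}$.

## Appendix B: Poisson integrals

For a bounded analytic function on a half-plane, the logarithm of the modulus is at most the Poisson integral of its boundary values [16, Ch. II]. Apply this to $F(\lambda)(1+\lambda)^{-k}$ with $k$ large. Since $\log|1+\lambda|$ equals the Poisson integral of its boundary values, (21) follows.

For (22), write

$$(\mathcal P_\sigma*\varphi_0-\varphi_0)(u)=\frac12\int\mathcal P_\sigma(v)\big[\varphi_0(u+v)+\varphi_0(u-v)-2\varphi_0(u)\big]dv.$$

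The bracket is $O(\min\{v^2,1\})$. For $|u|>2$, it vanishes unless $\big||v|-|u|\big|\le1$. Since $\mathcal P_\sigma(v)\le\sigma/(\pi v^2)$, the integral is $O(\sigma/(1+u^2))$. Rescaling gives

$$|\mathcal P_\sigma*\varphi-\varphi|(\xi)\le\frac{C\sigma\Omega}{\Omega^2+\xi^2}.$$

This implies the first bound in (22). The second follows from $1+\psi(\Omega u)\le CL(1+|u|^\theta)$, which is a consequence of (3).

## References

1. A. Horning and A. R. Gerlach, *A family of high-order accurate contour integral methods for strongly continuous semigroups*, arXiv:2408.07691 (2024).
2. M. J. Colbrook, *Computing semigroups with error control*, SIAM J. Numer. Anal. 60 (2022).
3. M. López-Fernández, C. Palencia and A. Schädle, *A spectral order method for inverting sectorial Laplace transforms*, SIAM J. Numer. Anal. 44 (2006).
4. L. N. Trefethen and J. A. C. Weideman, *The exponentially convergent trapezoidal rule*, SIAM Rev. 56 (2014).
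5. T. Göckler and V. Grimm, *Uniform approximation of φ-functions in exponential integrators by a rational Krylov subspace method with simple poles*, SIAM J. Matrix Anal. Appl. 35 (2014).
6. M. Egert and J. Rozendaal, *Convergence of subdiagonal Padé approximations of $C_0$-semigroups*, J. Evol. Equ. 13 (2013).
7. A. Gomilko and Yu. Tomilov, *Rational approximation of operator semigroups via the $\mathcal B$-calculus*, arXiv:2403.14411 (2024).
8. K. Glover, J. Lam and J. R. Partington, *Rational approximation of a class of infinite-dimensional systems*, I and II, Math. Control Signals Systems 3 (1990) and 4 (1991).
9. T. Jawecki and P. Singh, *Unitary rational best approximations to the exponential function*, arXiv:2312.13809 (2023).
10. J. Abate and W. Whitt, *The Fourier-series method for inverting transforms of probability distributions*, Queueing Systems 10 (1992).
11. P. Brenner and V. Thomée, *On rational approximations of semigroups*, SIAM J. Numer. Anal. 16 (1979).
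12. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
13. K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*, Springer, 2000.
14. S. Güttel and S. Shao, *Uniform-in-time rational approximation of the matrix exponential with real poles*, arXiv:2607.18018 (2026).
15. B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, 1970.
16. J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.
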